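\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Alarm}{\mathrm{Alarm}}

\title{Uncoordinated Spectrum Access with Square-Root Regret when Users are Treated Equally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic multi-user bandit is considered in which users with IDs and a common clock observe only their own rewards. Interference has an arbitrary known structure with unknown mean rewards. All users obey the same access rule, such as a dwell-time limit, which may be any rule that can be reset in $b$ slots. It is shown that if the symmetries of the system act transitively on the users, a deterministic policy has system-wide regret $\tilde O(\sqrt{(b+1)T})$ over $T$ slots against the best admissible schedule. The hidden factor is polynomial in the numbers of users and of unknown means, and no gap or minimum strength of interference is assumed. The policy is not computationally efficient. Transitivity is the exact condition on the symmetry group, since every intransitive group admits a system with linear regret. For load-dependent rewards under a dwell-time rule, with at least three users, exempting one user from the rule is shown to raise the decentralized regret exponent from $1/2$ to $2/3$, while a central controller still attains $1/2$.
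\end{abstract}

\section{Introduction}
In uncoordinated spectrum access, users must learn to share a set of channels without exchanging messages. Bande, Magesh and Veeravalli \cite{bmv} model this as a multi-user multi-armed bandit (MAB) in which the reward on a channel depends on its unobserved load. Their users have equal status, and each obeys a fairness rule that limits how long it may hold a channel. We ask when such users can learn at the same rate in the time-horizon $T$ as a central controller, and we find that equal status is the deciding feature.

Much of the literature concerns the model in which colliding users receive nothing \cite{anand,mc}. There, deliberate collisions can carry messages \cite{sic}, even when collisions are not sensed \cite{huang} or yield a common unknown reward \cite{pbj}. Worst-case regret of order $\sqrt T$, up to logarithms, is attainable without collisions if randomness is shared \cite{bbs}, and has recently been obtained for adversarial rewards \cite{gan}. These results use the fact that the users know in advance how to avoid one another and how to disturb one another.

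Load-dependent rewards are studied in \cite{tekin,bv,bmv,magesh,boyarski}. The regret bounds there are for a fixed instance. They rely on a gap between the best allocations, and some also rely on observed loads, well separated means or a known sharing law. For general games, the payoff-based dynamics of \cite{marden} select welfare-optimal actions asymptotically under an interdependence assumption. The reliability of symmetry breaking over a permutation-invariant channel is studied in \cite{zhang}. Rest periods for a single learner are the subject of blocking bandits \cite{basu}. None of these works gives a $\sqrt T$ bound that is uniform over unknown, possibly very weak interference of a general form, or that competes with the best multi-user schedule allowed by an access rule.

We prove such a bound whenever all users obey the same rule and any user can be mapped to any other by a symmetry of the system. We assume IDs, a common clock, a known interference structure and a rule with a finite reset time. The result covers the model of \cite{bmv} with its fairness rule, every finite symmetric game, symmetric routing games, and identical users on any vertex-transitive directed interference graph. No intransitive symmetry group admits such a guarantee. We also show that in the model of \cite{bmv} with at least three users, exempting a single user from the fairness rule makes the minimax regret $T^{2/3}$ up to a logarithm. Our aim is to determine the exponent of $T$. The policy searches over schedules, its polynomial factors are large, and our worst-case bounds do not imply the logarithmic bounds known for fixed instances.

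The main idea is that disagreement between users is costly only if they affect each other's rewards within near-optimal schedules. In that case two near-optimal schedules can carry a bit at little cost, and transitivity provides a path for the reply. The trade-off between the strength of a signal and its cost appears for collisions in \cite{pbj}. We also borrow phased elimination \cite{auerortner}, and rounding to shifted grids from work on derandomization and replicability \cite{saks,ilps}.

\section{System Model and notation}\label{sec:model}

There are $K$ users and $M$ channels. The users know $K$, have distinct IDs in $[K]$ and share a clock. In each slot, user $j$ chooses an action $a_j$ from a finite set common to all users. An action specifies a possibly empty set of channels to use, and may specify other parameters such as power.

If user $j$ uses channel $m$ under the profile $\mathbf a=(a_1,\ldots,a_K)$, its transmission is in an \emph{interference state} $e(j,m,\mathbf a)\in\mathcal E$. The map $e(\cdot)$ is known, and different channels have different states. We write $D=|\mathcal E|$, and may assume $M\le D$. A transmission in state $e$ earns a reward in $[0,1]$ whose conditional mean, given the past and the current profile, is $\mu(e)$. The vector $\mu\in[0,1]^{\mathcal E}$ is unknown and arbitrary. A user observes the rewards of its own transmissions and nothing else. In particular, it does not observe their states.

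In the \emph{load model} of \cite{bmv}, a user picks one channel, and the state is the pair $(m,n)$, where $n$ is the number of users on channel $m$. Thus $D=MK$. We also allow a user in this model to stay silent.

A permutation $g$ of the users acts on profiles by $(g\mathbf a)_{g(j)}=a_j$. It is a \emph{symmetry} if $e(g(j),m,g\mathbf a)=e(j,m,\mathbf a)$ for every transmission. We call the system \emph{transitive} if for all users $i,j$ some symmetry maps $i$ to $j$. Every permutation is a symmetry of the load model, also when actions are sets of channels such as routes. The same holds for a finite symmetric game, where the state consists of one's own action and the multiset of the other actions. Users on a ring or torus who are affected only by their neighbors form a transitive system with far fewer symmetries.

An \emph{access rule} is a set $\mathcal L$ of finite sequences of actions, called admissible words. It contains a nonempty word and satisfies two conditions:
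\begin{enumerate}
\item every contiguous part of an admissible word is admissible;
\item for some integer $b\ge0$, the \emph{reset time}, any $u,v\in\mathcal L$ can be joined by a word $z$ of length $b$ so that $uzv\in\mathcal L$.
\end{enumerate}
Each user's sequence of actions must be admissible. Having no rule corresponds to $b=0$. The \emph{dwell-time rule} of \cite{bv,bmv} limits each stay on a channel to $T_x$ slots and requires $T_x$ slots between two stays on the same channel. It has $b=T_x$, with $z$ silent. Duty-cycle limits over a sliding window and retuning delays are other examples.

A \emph{schedule} $w$ is a $K$-tuple of admissible words of a common length $|w|$. Let $c_{e,j}(w)$ be the number of transmissions of user $j$ in state $e$ under $w$, and let
\[
W_j(w)=\sum_e c_{e,j}(w)\mu(e),\qquad W(w)=\sum_jW_j(w),\qquad \OPT(L)=\max_{|w|=L}W(w).
\]
The expected regret $\mathbb E[R(T)]$ is $\OPT(T)$ minus the expected total reward of the users in $T$ slots. In \cite{bmv} the benchmark is the best static configuration. This is compatible with the dwell-time rule if no channel carries more than half the users, as assumed in \cite{bv}, but not in general. If one channel has mean $1$ at every load and the others have mean $0$, the static optimum is $K$ per slot, while the rule permits only $K/2$ in the long run.

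The sequence $\OPT(L)$ is subadditive, so $\OPT(L)/L$ tends to its infimum $\omega\le KM$. Repeating a schedule with resets in between gives
\begin{equation}\label{eq:omega}
\omega L\le \OPT(L)\le\omega(L+b).
\end{equation}
We define the \emph{deficit} of a schedule as $d(w)=\omega(|w|+b)-W(w)\ge0$. If $w$ is cut in time into pieces $u_1,\ldots,u_n$, then
\begin{equation}\label{eq:cut}
\sum_{i=1}^n d(u_i)=d(w)+(n-1)\omega b .
\end{equation}

\section{Policy for Transitive Multi-User Bandits}\label{sec:alg}

In a transitive system each user can sample every state. The difficulty is that slightly different estimates can lead to incompatible schedules, and that the users must already agree on some schedules before they can signal. Each user therefore runs $S$ copies of a learning procedure, called \emph{threads}, which round their estimates to different grids. In most threads all users obtain identical estimates, although they do not know in which. These threads supply the signals with which harmful disagreement in the other threads is detected.

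We assume $T\ge\max\{2,b+1\}$, since otherwise our bound is trivial, and set
\begin{gather*}
H=\lceil\log_2T\rceil,\qquad S=2DH+1,\qquad Q=4K,\qquad A=36HQK^3,\\
L_k=(b+1)Q^{2k},\qquad \sigma_k=M\sqrt{L_k\ln(2KT^2)},\qquad \rho_k=6K^2DS\sqrt{b+1}\,\sigma_k .
\end{gather*}
Note that $\rho_k=Q\rho_{k-1}$ and $\rho_0\ge4K^2M(b+1)$.

The policy (Algorithm \ref{alg:main}) consists of \emph{plays}. To play a schedule $w$ of length $L_k$, a user spends $b$ slots on a reset and then follows its own word in $w$. We call this a play of \emph{level} $k$. Rewards during the reset are ignored. The sequence of levels does not depend on the observations, so the users stay synchronized even when they play different schedules. All ties are broken by a fixed order.

For each thread, a user keeps a \emph{table} of estimates $\hat\mu(e)$ and widths $\eta(e)$, initially $0$ and $1$. We write $\hat W_j$ and $\hat W$ for $W_j$ and $W$ computed from $\hat\mu$. The \emph{record} of a thread is the list of its tables, one per epoch. The user also keeps a set of \emph{trusted} threads, initially all of them.

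At the start of epoch $\ell$, the user computes for each thread
\[
\hat d(w)=\max_{|v|=L_\ell}\hat W(v)-\hat W(w),\qquad
\mathcal C_\ell=\{w:\ |w|=L_\ell,\ \hat d(w)\le 2A\rho_\ell\}.
\]
Members of $\mathcal C_\ell$ are the \emph{candidates} of the thread. This set is invariant under symmetries, so $n_e=\max_{w\in\mathcal C_\ell}c_{e,j}(w)$ does not depend on $j$. Let $w_{e,j}$ attain this maximum. The user \emph{approves} a thread if, for each of its candidates $w$, the median of $\hat d(w)$ over all $S$ threads is at most $10A\rho_\ell$. These objects are held fixed during the epoch. The user's \emph{default} is the first candidate of its first trusted thread, or any schedule of length $L_\ell$ if it trusts none.

At the end of the epoch, each thread forms a partition $\mathcal P_\ell$ of the users, starting from the partition $\mathcal P_0$ into singletons. A block $B\in\mathcal P_{\ell-1}$ \emph{reaches} a user $j\notin B$ if there are $w,w'\in\mathcal C_\ell$ that agree outside $B$ and satisfy
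\begin{equation}\label{eq:reach}
|\hat W_j(w')-\hat W_j(w)|>3\rho_\ell
\end{equation}
for the updated table. Draw an arc $i\to j$ if the block of $i$ contains or reaches $j$. The blocks of $\mathcal P_\ell$ are the connected components of this graph, with directions ignored.

The user then stores one \emph{level-$\ell$ call} for each thread $s$ and each pair $(i,j)\in[K]^2$. If $s$ is trusted and the block of $i$ reaches $j$ in thread $s$, the call is a pair $(w,w')$ as in \eqref{eq:reach}. Otherwise both entries are the default. Stored calls are never changed. Note that the candidates, partitions and pairs in \eqref{eq:reach} of a thread are functions of its record.

\begin{algorithm}[h]
\caption{Policy of each user}\label{alg:main}
\begin{algorithmic}
\For{epoch $\ell=1,2,\ldots$ until time $T$}
\State Compute the candidates of each thread and decide which threads to approve
\State {\bfseries Agreement phase}: Run Algorithm \ref{alg:agree}
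\State {\bfseries Estimation phase}: Run Algorithm \ref{alg:est}
\State {\bfseries Agreement phase}: Run Algorithm \ref{alg:agree}
\State Compute $\mathcal P_\ell$ for each thread and store the level-$\ell$ calls
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Estimation phase of epoch $\ell$}\label{alg:est}
\begin{algorithmic}
\For{$s\in[S]$, $e\in\mathcal E$, $j\in[K]$}
\State Play $w_{e,j}$ of thread $s$ if $s$ is trusted, and the default otherwise
\If{own ID is $j$, $s$ is trusted and $n_e\ge1$}
\State $y\gets$ average reward of the $n_e$ own transmissions that have state $e$ in $w_{e,j}$
\State $\eta\gets$ least number of the form $2^{-h}$, $h\in\mathbb Z$, that is at least $3S\sigma_\ell/n_e$
\State If $\eta<\eta(e)$, set $\eta(e)\gets\eta$ and $\hat\mu(e)\gets y$ rounded down to the grid $\eta(s/S+\mathbb Z)$
\EndIf
\EndFor
\State Append each thread's table to its record
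\end{algorithmic}
\end{algorithm}

An epoch $\ell$ begins by time $T$ only if $L_{\ell-1}\le T$, so $\ell-1\le H$. Every width set by time $T$ is $2^{-h}$ with $h\in[H]$, because $n_e\le T$. Hence a record can be encoded as a binary string of a fixed length $F=O(DH^2)$. The agreement phase compares these strings by means of the one-bit procedure $\Alarm_k$.

\begin{algorithm}[h]
\caption{Agreement phase of epoch $\ell$}\label{alg:agree}
\begin{algorithmic}
\For{$s\in[S]$}
\State $x\gets\Alarm_{\ell-1}(\mathbf 1\{s\text{ is not trusted or not approved}\})$
\For{$i\in[F]$, $v\in\{0,1\}$}
\State $x_{i,v}\gets\Alarm_{\ell-1}(\mathbf 1\{\text{bit $i$ of the record of $s$ equals }v\})$
\EndFor
\State Trust $s$ if and only if $x=0$ and $x_{i,0}x_{i,1}=0$ for all $i$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\Alarm_k(x)$ for $x\in\{0,1\}$}\label{alg:alarm}
\begin{algorithmic}
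\State If $k=0$, return $x$
\State $f\gets\Alarm_{k-1}(x)$; \ $x\gets f$
\For{$K$ iterations}
\State For each level-$k$ call $(w,w')$: play $w'$ if $f=1$ and $w$ if $f=0$; then play $w$
\State $y\gets\mathbf 1\{\text{in some call, own total rewards in the two plays differ by more than }\sigma_k\}$
\State $y\gets\Alarm_{k-1}(y)$; \ $f\gets(1-x)y$; \ $x\gets x+f$
\EndFor
\State Return $x$
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:anal}

We show that in every play of level $k$, the schedule actually carried out has deficit at most $15KA^2\rho_k$, even if the users disagree. All statements refer to the part of the policy executed by time $T$.

Let $\mathcal G$ be the event that every sum of rewards formed by a user at any level $k$ is within $\sigma_k$ of the corresponding sum of conditional means. The sums in question are those averaged in Algorithm \ref{alg:est} and the differences in Algorithm \ref{alg:alarm}. We call thread $s$ \emph{good} if, for all $e\in\mathcal E$ and $h\in[H]$, the grid $2^{-h}(s/S+\mathbb Z)$ has no point within $2^{-h}/(3S)$ of $\mu(e)$.

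\begin{lem}\label{lem:basic}
More than half of the threads are good, and $\Pr(\mathcal G)\ge1-1/T$. On $\mathcal G$, if all users enter $\Alarm_k$ with $0$, they all return $0$.
\end{lem}
\begin{IEEEproof}
For fixed $h$, the $S$ grids partition $(2^{-h}/S)\mathbb Z$. Each pair $(e,h)$ therefore spoils at most one thread, and $DH<S/2$.

A sum of level $k$ involves at most $2L_k$ slots. Each slot contributes a term with range at most $M$, selected before its rewards are seen. By the martingale form of Hoeffding's inequality \cite{hoeff}, the deviation exceeds $\sigma_k$ with probability at most $2\exp(-\sigma_k^2/(L_kM^2))=1/(KT^2)$. There are at most $KT$ sums.

The last claim follows by induction on $k$. If $f=0$ for all users, the two plays of each call carry out the same joint schedule, whatever calls the users have stored. On $\mathcal G$, all users then obtain $y=0$.
\end{IEEEproof}

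A long schedule with small deficit may contain short stretches that are far from optimal. The next lemma handles each stretch at its own scale. For a list $\mathbf w$ of schedules of equal length, let $d(\mathbf w)$ be the sum of their deficits.

\begin{lem}\label{lem:scale}
Fix $n\le K$, $1\le\ell\le H+1$, $\alpha>0$ and $\beta\ge1$. Let $\phi$ be a function on lists of $n$ schedules that is subadditive under cutting in time. Suppose that $\phi\le\alpha\rho_0$ on all lists of length $L_0$, and that for $1\le k<\ell$, $\phi\le\alpha\rho_k$ on lists of length $L_k$ with deficit at most $\beta\rho_k$. Then every list of length $L_\ell$ satisfies
\[
\phi(\mathbf w)\le\alpha Q\rho_\ell+2HQ(\alpha/\beta)\,d(\mathbf w).
\]
\end{lem}
\begin{IEEEproof}
Split $\mathbf w$ into $Q^2$ pieces of length $L_{\ell-1}$. Recursively, split any piece of length $L_k$, $k\ge1$, whose deficit exceeds $\beta\rho_k$ into $Q^2$ equal pieces. Let $N_k$ be the number of pieces of length $L_k$ that are split, for $1\le k<\ell$. Together with the intervals between and around them, they cut $\mathbf w$ into at most $2N_k+1$ pieces. Deficits are nonnegative, so \eqref{eq:cut} gives
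\[
N_k\beta\rho_k\le d(\mathbf w)+2N_kK\omega b\le d(\mathbf w)+N_k\rho_k/2 .
\]
Hence $N_k\le2d(\mathbf w)/(\beta\rho_k)$. The unsplit children of a piece of length $L_k$ contribute at most $Q^2\alpha\rho_{k-1}=\alpha Q\rho_k$ to $\phi$. Thus $\phi(\mathbf w)\le\alpha Q\rho_\ell+\sum_kN_k\alpha Q\rho_k$, which proves the claim.
\end{IEEEproof}

For a given table, let $\err(w)=\sum_{e,j}c_{e,j}(w)\eta(e)$.

\begin{lem}\label{lem:good}
On $\mathcal G$, all users always trust every good thread and hold the same record for it. For a good thread and any epoch $\ell$:
\begin{enumerate}
\item $|\hat\mu(e)-\mu(e)|\le\eta(e)$ for all $e$;
\item every schedule of length $L_\ell$ with deficit at most $A\rho_\ell$ is a candidate;
\item after the estimation phase, $\err(w)\le\rho_\ell$ for all $w\in\mathcal C_\ell$.
\end{enumerate}
Moreover, if a user approves any thread in epoch $\ell$, all its candidates for that thread have deficit at most $22A\rho_\ell$.
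\end{lem}
\begin{IEEEproof}
We use induction on $\ell$. Consider the table of a good thread at the start of epoch $\ell$. Widths never increase, so claims 2 and 3 for the earlier epochs, and the bound $\err\le KML_0\le\rho_0$ at length $L_0$, allow us to apply Lemma \ref{lem:scale} to $\err$ with $\alpha=1$ and $\beta=A$. For $|w|=L_\ell$ this gives
\[
|\hat W(w)-W(w)|\le\err(w)\le Q\rho_\ell+d(w)/2 .
\]
Let $V=\omega(L_\ell+b)$. By \eqref{eq:omega}, some schedule has deficit at most $\omega b$, so $\max\hat W$ lies between $V-\frac32\omega b-Q\rho_\ell$ and $V+Q\rho_\ell$. Therefore
\begin{equation}\label{eq:sandwich}
\tfrac12d(w)-3Q\rho_\ell\le\hat d(w)\le\tfrac32d(w)+2Q\rho_\ell .
\end{equation}
Since $A\ge4Q$, claim 2 follows, and every candidate of a good thread has deficit at most $6A\rho_\ell$.

Good threads form a majority, so the median of $\hat d(w)$ also satisfies \eqref{eq:sandwich}. A schedule with deficit at most $6A\rho_\ell$ thus has median at most $10A\rho_\ell$, and every user approves every good thread. Conversely, a median of at most $10A\rho_\ell$ implies a deficit of at most $22A\rho_\ell$.

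In the agreement phase for a good thread, all users enter the first alarm with $0$. For each $i$, they also all enter the same one of the two alarms for bit $i$ with $0$. By Lemma \ref{lem:basic}, the thread remains trusted.

In the estimation phase, all users therefore play the same schedule $w_{e,j}$, and user $j$ obtains $|y-\mu(e)|\le\sigma_\ell/n_e\le\eta/(3S)$. The thread is good, so whenever an update is made, $y$ and $\mu(e)$ are rounded to the same point. As $n_e$ and $\eta$ do not depend on $j$, all users obtain the same table, and claim 1 persists. If $n_e\ge1$, the new width is at most $6S\sigma_\ell/n_e$. Since $c_{e,j}\le n_e$ on $\mathcal C_\ell$, we get $\err\le6KDS\sigma_\ell\le\rho_\ell$ there. The second agreement phase retains the thread for the same reason as the first.
\end{IEEEproof}

From now on we fix one good thread, and $\mathcal C_k$ and $\mathcal P_k$ refer to it. A \emph{$\mathcal P$-mixture} of schedules $w_1,\ldots,w_n$ is a schedule that agrees on each block of $\mathcal P$ with one of them. We next show that different blocks do not need to agree with each other.

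\begin{lem}\label{lem:mix}
On $\mathcal G$, let $\ell$ be an epoch and let $w_1,\ldots,w_n$, $n\le K$, be any schedules of length $L_\ell$. Every $\mathcal P_{\ell-1}$-mixture $u$ of them satisfies
\begin{equation}\label{eq:mix}
d(u)\le\frac A3\rho_\ell+\frac{2A}3\sum_{i=1}^nd(w_i).
\end{equation}
\end{lem}
\begin{IEEEproof}
We use induction on $\ell$. Let $\phi$ be the largest deficit of a $\mathcal P_{\ell-1}$-mixture of a list. It is subadditive by \eqref{eq:cut}, and is at most $KM(2b+1)\le\rho_0$ at length $L_0$. For $k<\ell$, a $\mathcal P_{\ell-1}$-mixture is also a $\mathcal P_k$-mixture. By Lemma \ref{lem:scale} with $\alpha=12K^3$ and $\beta=1$, it suffices to prove the following for $1\le k<\ell$: if $w_1,\ldots,w_n$ have length $L_k$ and total deficit at most $\rho_k$, then each $\mathcal P_k$-mixture $u$ of them has deficit at most $12K^3\rho_k$.

By \eqref{eq:mix} for epoch $k$, all $\mathcal P_{k-1}$-mixtures of this list have deficit at most $A\rho_k$, and so belong to $\mathcal C_k$. Suppose that two of them, $v$ and $v'$, agree on the block of $\mathcal P_k$ containing $j$. We can pass from $v$ to $v'$ by changing at most $K$ blocks of $\mathcal P_{k-1}$, one at a time, none of which reaches $j$. Each step changes $\hat W_j$ by at most $3\rho_k$, and hence $W_j$ by at most $5\rho_k$ by Lemma \ref{lem:good}. Thus
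\begin{equation}\label{eq:sep}
|W_j(v)-W_j(v')|\le5K\rho_k .
\end{equation}

Take a block $C\in\mathcal P_k$, write $W_C=\sum_{j\in C}W_j$, and let $u$ agree with $w_i$ on $C$. Let $v$ equal $w_1$ on $C$ and $w_i$ elsewhere. We use \eqref{eq:sep} to compare $v$ with $w_1$ for users in $C$, and with $w_i$ for the other users. This gives
\[
W_C(w_1)-W_C(w_i)-5K^2\rho_k\le W(v)-W(w_i)=d(w_i)-d(v)\le\rho_k .
\]
Also $W_C(w_i)-W_C(u)\le5K^2\rho_k$ by \eqref{eq:sep}. Hence $W_C(w_1)-W_C(u)\le11K^2\rho_k$. Summing over the blocks, $d(u)\le d(w_1)+11K^3\rho_k\le12K^3\rho_k$.
\end{IEEEproof}

It remains to show that users in the same block do agree.

\begin{lem}\label{lem:agree}
On $\mathcal G$, the set of users that return $1$ from $\Alarm_k$ contains those that entered with $1$, and is a union of blocks of $\mathcal P_k$. After an agreement phase of epoch $\ell$, users in the same block of $\mathcal P_{\ell-1}$ trust the same threads, approve them, and hold the same records for them.
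\end{lem}
\begin{IEEEproof}
For a symmetry $g$ we have $\hat W_{g(j)}(gw)=\hat W_j(w)$. By induction, each $\mathcal P_k$ and the directed graph defining it are invariant under symmetries. Let $U(i)$ be the set of users at the end of a directed path from $i$. By transitivity, all these sets have the same size. If $j\in U(i)$, then $U(j)\subseteq U(i)$, so $U(j)=U(i)$. Hence $U(i)$ is the block of $\mathcal P_k$ containing $i$.

We prove the first claim by induction on $k$, the case $k=0$ being immediate. Let $X_t$ be the set of users with $f=1$ after $t$ iterations. The sets $X_0,\ldots,X_K$ are disjoint unions of blocks of $\mathcal P_{k-1}$, and $X_0$ contains the users that entered with $1$. Their union $X$ is the output set. One of these $K+1$ sets is empty, and by the proof of Lemma \ref{lem:basic} so are all later ones. Thus $X_K=\emptyset$.

Suppose that a block $B\subseteq X$ of $\mathcal P_{k-1}$ reaches $j$. Then $B\subseteq X_t$ for some $t<K$. All users have stored the same call $(w,w')$ of the fixed good thread for $B$ and $j$. Its entries agree outside $B$, so in iteration $t+1$ the two plays carry out exactly $w'$ and $w$. By \eqref{eq:reach} and Lemma \ref{lem:good}, $|W_j(w')-W_j(w)|>\rho_k\ge2\sigma_k$. User $j$ thus obtains $y=1$ and belongs to $X$. Hence $X$ is closed under arcs and is a union of blocks of $\mathcal P_k$.

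In an agreement phase, users in one block therefore obtain the same outputs, and these outputs determine which threads are trusted. If a member does not approve a thread, then $x=1$. If two members' records differ in bit $i$, then $x_{i,0}=x_{i,1}=1$. In both cases the thread is not trusted.
\end{IEEEproof}

We can now bound the regret.

\begin{thm}\label{thm:main}
Consider a transitive system in which all users obey the same access rule, with reset time $b$. For $T\ge2$ and every $\mu\in[0,1]^{\mathcal E}$, Algorithm \ref{alg:main} satisfies
\[
\mathbb E[R(T)]\le C\,K^{14}D^5M\,\log^8(KT)\,\sqrt{(b+1)T},
\]
where $C$ is an absolute constant.
\end{thm}
\begin{IEEEproof}
The complement of $\mathcal G$ contributes at most $KM$. On $\mathcal G$, consider a play of level $k$. By Lemma \ref{lem:agree}, the users in a block of $\mathcal P_{k-1}$ all play the same candidate of a thread that they approved in epoch $k$. For an estimation play, this follows from the first agreement phase. For a call, it follows from the second agreement phase of epoch $k$ and the fact that $f$ is constant on the block. By Lemma \ref{lem:good}, the schedule carried out is a $\mathcal P_{k-1}$-mixture of at most $K$ schedules with deficits at most $22A\rho_k$. By Lemma \ref{lem:mix}, its deficit is at most $15KA^2\rho_k$.

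By \eqref{eq:omega}, the regret is at most $\omega b$ plus the sum of the deficits of the plays. A last play interrupted at time $T$ adds at most $\omega b$ more, by \eqref{eq:cut}. It remains to count the plays.

Give a play of level $k$ the weight $\rho_k$. The total weight $p_k$ of $\Alarm_k$ satisfies $p_0=0$ and
\[
p_k=(K+1)p_{k-1}+2SK^3\rho_k .
\]
Since $(K+1)\rho_{k-1}\le\rho_k/2$, we have $p_k\le4SK^3\rho_k$. The weight of epoch $\ell$ is thus at most
\[
SDK\rho_\ell+2S(2F+1)p_{\ell-1}=O(K^2D^3H^4)\,\rho_\ell .
\]
These bounds grow geometrically in $\ell$. The last epoch has $L_{\ell-1}\le T$, so
\[
\rho_\ell=Q\rho_{\ell-1}=O\bigl(K^3D^2MH\sqrt{(b+1)T\log(KT)}\bigr).
\]
Multiplying the total weight by $15KA^2=O(K^9H^2)$ completes the proof.
\end{IEEEproof}

The proof gives the same bound at every time before $T$, so restarting with doubled horizons removes the need to know $T$. The exponent $1/2$ cannot be improved, since without interference or a rule each user faces an ordinary bandit \cite{auer}.

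\section{Unequal users}\label{sec:unequal}

We first show that no weaker symmetry suffices. The lower bounds in this section hold for all policies, including those with shared randomness.

\begin{thm}\label{thm:iff}
Let $G$ be a group of permutations of $[K]$. If $G$ is transitive, every system with a common access rule whose symmetries include $G$ has minimax regret $\tilde O(\sqrt T)$. If $G$ is not transitive, some such system has minimax regret at least $T/2$.
\end{thm}
\begin{IEEEproof}
The first claim is Theorem \ref{thm:main}. For the second, let $O\ne[K]$ be an orbit of $G$. There are two channels and no rule, and each user picks one channel. The state of a user outside $O$ records only its channel, and its reward is $0$. The state of a user in $O$ also records the fraction $x$ of the users outside $O$ that are on channel $1$. Its mean reward is $x$ in one instance and $1-x$ in another. The users outside $O$ behave identically in the two instances, so the two expected total rewards sum to $|O|T$. Each instance has $\OPT(T)=|O|T$, so one regret is at least $T/2$.
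\end{IEEEproof}

This example uses one-way interference. We now show that equal treatment matters even in the load model, where all users have the same rewards and interfere mutually. Some users are \emph{exempt} from the dwell-time rule and the others are \emph{bound} by it. Everyone knows who is exempt, and $\OPT$ is taken over schedules that respect this division. If no user or every user is exempt, Theorem \ref{thm:main} applies.

\begin{thm}\label{thm:exempt}
Fix $M\ge1$, $T_x\ge1$ and $K\ge3$. Consider the load model with $\mu(m,n)$ non-increasing in $n$, and with $p$ exempt users, where $1\le p\le K-2$.
\begin{enumerate}
\item If $2T_x$ divides $T$, every decentralized policy has $\mathbb E[R(T)]\ge T^{2/3}/(128K)$ on some instance.
\item Some decentralized policy has regret $O(T^{2/3}\log T)$ uniformly over instances.
\item A controller that sees all rewards can achieve regret $\tilde O(\sqrt T)$ uniformly over instances.
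\end{enumerate}
\end{thm}
\begin{IEEEproof}
1) Let $q=K-p$, $\gamma=1/(p+1)$ and $\varepsilon=T^{-1/3}/8$. Rewards are independent Bernoulli variables, and all channels but the first have mean $0$. Define two instances by
\[
\mu_\pm(1,n)=\frac12+\varepsilon\cdot
\begin{cases}(1\pm\gamma)/p,& n\le p,\\ 1/n,& n>p.\end{cases}
\]
Both are non-increasing in $n$. A bound user can sample a load at which they differ only when an exempt user leaves the channel. As in partial monitoring \cite{cls}, information must be bought at a constant cost per sample.

Let $x_t$ be the number of bound users on channel $1$, and let $Y$ be the number of slots with $x_t=0$. Let $z_t$ indicate that some exempt user is off channel $1$, and let $Z=\sum_tz_t$. The mean system reward in slot $t$ is at most
\[
(p+x_t)/2+\varepsilon\pm\varepsilon\gamma\mathbf 1\{x_t=0\}-z_t/4,
\]
with equality if $z_t=0$. A bound user cannot be on the same channel at times $t$ and $t+T_x$, so $\sum_tx_t\le q\min\{T/2,\,T-Y\}$.

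Let $V=T(p/2+q/4+\varepsilon)$. In instance $+$, the reward $V+\varepsilon\gamma T/2$ is attained when the exempt users stay on channel $1$ and the bound users join and leave it together every $T_x$ slots. In instance $-$, the reward $V$ is attained when the bound users take turns in two nonempty groups. As $q/2\ge\varepsilon\gamma$, the expected regrets satisfy
\begin{equation}\label{eq:lb}
R_+\ge\mathbb E_+\bigl[\varepsilon\gamma(T/2-Y)^++Z/4\bigr],\qquad
R_-\ge\mathbb E_-\bigl[\varepsilon\gamma Y+Z/4\bigr].
\end{equation}

Let $P_\pm$ be the law of all random seeds together with the actions and rewards of the bound users. Let $P_0$ be this law when their rewards on channel $1$ are instead drawn with mean $1/2+\varepsilon/(p+x_t)$. The reward distributions in slot $t$ coincide if $z_t=0$. Otherwise each mean differs by at most $3\varepsilon/2$, which gives a divergence of at most $12\varepsilon^2$ per user. The chain rule, and convexity of the divergence over the unobserved actions, give
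\[
\mathrm{KL}(P_\pm\|P_0)\le12K\varepsilon^2\,\mathbb E_\pm[Z]\le48K\varepsilon^2R_\pm .
\]
Suppose that both regrets are below $T^{2/3}/(128K)$. Then both divergences are below $1/8$, and by Pinsker's inequality $P_+$ and $P_-$ are within $1/2$ in total variation. Hence $P_+(Y\le T/4)+P_-(Y>T/4)\ge1/2$. By \eqref{eq:lb}, $R_++R_-\ge\varepsilon\gamma T/8\ge T^{2/3}/(64K)$, a contradiction.

2) In an \emph{experiment}, a set of users transmits on one channel for $T_0=\lceil T^{2/3}\rceil$ slots, resting for $T_x$ slots after each stay, while the others are silent. This takes $O(T_0)$ slots. We use $O(\log T)$ experiments, so with probability $1-1/T$ all average rewards are within $\xi=O(\sqrt{\log T/T_0})$ of their means. First, every user estimates every $\mu(m,n)$ in this way.

User $1$ sends a bit as follows. For each $j\ne1$, $m\in[M]$ and $1\le n<K$, a fixed set of $n$ users containing $j$ but not $1$ performs two experiments on channel $m$. User $1$ joins the first if the bit is $1$. User $j$ decodes $1$ if one of its pairs of averages differs by more than $2\xi$. A $0$ is always decoded correctly. So is a $1$, provided that some drop $\mu(m,n)-\mu(m,n+1)$ exceeds $4\xi$.

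If user $1$ estimates some drop to exceed $6\xi$, it sends a $1$ followed by its estimates to precision $1/T$. All users then follow the same optimal schedule for these estimates. Otherwise it sends a $0$. All drops are then at most $8\xi$, so $|\mu(m,n)-\mu(m,1)|\le8K\xi$, and each user follows its best admissible word for its own estimates of $\mu(\cdot,1)$. In both cases the regret is $O(T_0\log T+\xi T)$.

3) The controller is a single user whose actions are profiles, whose channels are the pairs $(j,m)$ and whose states are the triples $(j,m,n)$. Its rule has reset time $T_x$. Theorem \ref{thm:main} with one user applies.
\end{IEEEproof}

\section{Dynamic case}\label{sec:dyn}

We return to the load model with a common rule, and let users enter and leave at times that are unknown but fixed in advance. At most $K$ users are active at once, and $\kappa_T$ is the number of arrivals and departures by time $T$. As in \cite{bmv}, time is divided into super-epochs, and IDs and the number of active users are broadcast at the start of each. The regret is measured against the best admissible schedule of the active users. The bound in \cite{bmv} is sub-linear for $\kappa_T=O(T^\zeta)$ with $\zeta<1/2$, given a known gap.

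\begin{thm}
Fix $K$, $M$ and $b$, and let $\kappa_T=O(T^\zeta)$ for a known $\zeta\in[0,1)$. There is a policy that does not use $T$ and has expected regret $\tilde O(T^{(2+\zeta)/3})$ uniformly over $\mu$.
\end{thm}
\begin{IEEEproof}
Let $x=2(1-\zeta)/3$, and give a super-epoch starting at time $t$ the length $2\lceil t^x\rceil$. Algorithm \ref{alg:main} is restarted in each super-epoch, and a newcomer follows any admissible word until the next one. There are $O(T^{1-x})$ super-epochs, each of length $O(T^x)$. By Theorem \ref{thm:main}, a complete super-epoch without changes costs $\tilde O(T^{x/2})$. Each of the at most $\kappa_T+1$ others costs $O(T^x)$. The total is $\tilde O(T^{1-x/2}+T^{\zeta+x})=\tilde O(T^{(2+\zeta)/3})$.
\end{IEEEproof}

\section{Conclusion}
We showed that synchronized users with IDs attain the centralized regret exponent $1/2$ in every transitive system with a common, resettable access rule, and that transitivity is the exact condition on the symmetry group. In the load model with at least three users, one exemption from the dwell-time rule raises the exponent to $2/3$. The optimal dependence on $K$, $D$ and $b$ remains open, as does the question of which systems and rules admit a computationally efficient policy with the same exponent.

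\end{document}
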